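# A Short Proof of the Blind Approximation Bound for Planar Convex Sets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The approximation of an unknown compact convex planar set of perimeter $L$ from exact line probings is considered. Lindenbaum and Bruckstein proved that their bisection strategy certifies an approximation with Hausdorff error $\varepsilon$ after $O(\sqrt{L/\varepsilon}\,\log(L/\varepsilon))$ probings, as $\varepsilon/L\to0$. A short, self-contained proof of this theorem is given. It rests on the fact that a vertex which needs probing must have a long side, and the perimeter leaves room for few long sides. The proof shows that the same strategy makes at most $\max\{4,\,3\sqrt{2\pi L/\varepsilon}\}$ probings. This is below the original bound for all $L$ and $\varepsilon$, and it has no logarithmic factor.**

## I. Introduction

A line probing of a convex object reports the supporting line with a chosen outer normal, but not the point of contact. The problem is to choose the normals adaptively, so that a few probings determine the object to within a prescribed Hausdorff distance $\varepsilon$.

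Geometric probing began with the exact reconstruction of polygons, by Cole and Yap [3] for finger probes and by Li [5], among others, for line probes. Lindenbaum and Bruckstein [6] posed the approximate problem for general convex sets. Their strategy bisects the angle between consecutive normals wherever the circumscribed polygon has a vertex of height greater than $2\varepsilon$. Their main result [6, Theorem 4 and (45)] is that it yields a certified approximation after at most

$$
\mathrm{UB}=W\log_2\frac{128(L+2\pi\varepsilon)}{\varepsilon W},\qquad W=\sqrt{\frac{\pi L}{2\varepsilon}+1}+1, \tag{1}
$$

probings. For $\varepsilon\ll L$, this is asymptotic to $\sqrt{\pi/8}\,\sqrt{L/\varepsilon}\,\log_2(L/\varepsilon)$. Their proof first treats polygonal objects, by following three types of vertices. It repeats that analysis for probes which may penetrate the object, and then reduces the general case to it through an approximation theorem of Bolour and Cover [2]. A separate case analysis shows that small heights certify the output.

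The square-root rate is known for related algorithms. Rote [8] proves it for the Sandwich algorithm, and Hershberger and Suri [4] for an adaptive sampling of directions. Both methods use contact points. To our recollection, Richardson [7] obtained the rate from line probes alone, with a different algorithm; we were unable to consult that paper and have not compared the proofs. The closest work we know is that of Schibler, Xue, and Zhu [9, Algorithm 4], who approximate a convex hull in the unit square with the error measured by area. They bisect an angle when its product with an adjacent side length exceeds a threshold, and they analyze the queries iteration by iteration. Counting a dyadic refinement level by level is itself a classical device, going back at least to Birman and Solomjak [1]. We claim neither this device nor the rate as new.

Our observation is that one elementary inequality lets such a count be applied directly to the unmodified strategy of [6]. This replaces the vertex types, the penetrating probes and the approximation theorem. The case analysis for the output is replaced by a comparison of two numbers. No result of the papers above is used in the proofs.

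Section II defines the problem and proves the condition for a certified approximation. Section III describes the strategy, Section IV bounds the number of probings, and Section V discusses the result.

## II. Line Probings and Certified Approximations

Let $S$ be a nonempty compact convex planar set with perimeter $L$, where a segment has perimeter twice its length, and let $\varepsilon>0$. A probing in the direction of a unit vector $u$ returns the value of the support function

$$
\rho_S(u)=\max_{x\in S}u\cdot x .
$$

We use the standard formula [10, Section 1.8] for the Hausdorff distance between nonempty compact convex sets,

$$
\delta^H(A,B)=\max_{|u|=1}|\rho_A(u)-\rho_B(u)|. \tag{2}
$$

A set is a *certified approximation* if it is within distance $\varepsilon$ of every compact convex set consistent with the probing results.

The first four probings are made in the axis directions. For $j\ge4$, let $R_j\supseteq S$ be the intersection of the half-planes $u\cdot x\le\rho_S(u)$ found by the first $j$ probings. Each probing line meets $R_j$ in a *side*, which contains a point of $S$ and may have length zero. The sides are ordered counterclockwise by their normals, and consecutive sides meet at a *vertex*. Thus $R_j$ has $j$ sides and $j$ vertices, some of which may coincide.

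*Definition:* Let $v^-$ and $v^+$ be the vertices before and after a vertex $v$. The *angle* $\alpha(v)\le\pi/2$ is the angle between the normals of the two sides at $v$. The *height* $h(v)$ is the distance from $v$ to the segment $v^-v^+$. The vertex is *high* if $h(v)>2\varepsilon$.

*Note:* If $v$ coincides with a neighbor, then $h(v)=0$. Otherwise the triangle $v^-vv^+$ has a right or obtuse angle at $v$, and $h(v)$ is its altitude from $v$. Hence $h(v)$ is both the height and the generalized height of [6].

*Definition:* The *central polygon* $R_j^c$ is the convex hull of the midpoints of the sides of $R_j$.

The following statement is the sufficiency part of [6, Theorem 2], for the polygons considered here.

**Theorem 1:** If $R_j$ has no high vertex, then $R_j^c$ is a certified approximation.

*Proof:* Fix a unit vector $u$. Let $p\ge q$ be the two largest of the $j$ numbers $u\cdot v$, where $v$ runs over the vertices and repeated values are kept. Around a convex polygon, a linear function rises weakly to its maximum and then falls weakly to its minimum. So $p$ and $q$ are attained at the ends of one side $vw$, with $u\cdot v=p$.

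The set $S$ meets this side and lies in $R_j$. The midpoint of this side has value $(p+q)/2$, and no other midpoint has a larger one. Therefore

$$
q\le\rho_S(u)\le p,\qquad \rho_{R_j^c}(u)=\frac{p+q}{2}.
$$

The segment $v^-v^+$ lies in the half-plane $u\cdot x\le q$, so $p-q\le h(v)\le2\varepsilon$. The two support functions thus differ by at most $\varepsilon$, and (2) gives $\delta^H(S,R_j^c)\le\varepsilon$. The same argument applies to every set with the same probing results. ∎

## III. The Bisection Strategy

We identify a direction with its polar angle. The strategy of [6], which needs no knowledge of $L$, is as follows.

> **Stages 1 and 2.** Probe in the four axis directions.
>
> **Stage $k=3,4,\dots$** Take the odd multiples of $2\pi/2^k$ one at a time, in any order. Each lies between the normals of the two sides at some vertex of the current polygon. Probe in this direction if that vertex is high.
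>
> **Stop** when no vertex is high, and output the central polygon.

The analysis needs only the following properties of the polygons $R_j$.

**Lemma 1:**

(a) A probing increases neither the perimeter of the polygon nor the height of a vertex that it does not replace.

(b) Every vertex satisfies $h(v)\le\alpha(v)\,|vv^+|$.

*Proof:* (a) Let the new direction $u$ lie between the normals at the vertex $w$. Then $w$ maximizes $u\cdot x$ on the polygon, so $u\cdot w\ge\rho_S(u)$. Each of the two sides at $w$ contains a point of $S$, where $u\cdot x\le\rho_S(u)$. The new line therefore meets both sides, and it replaces the corner at $w$ by a chord, possibly of length zero. By the triangle inequality, the perimeter does not increase.

Any other vertex $v$ stays in place, and its neighbors can only slide towards it along its sides. Every segment from $v$ to the old segment $v^-v^+$ then meets the new one, so $h(v)$ does not increase.

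(b) We may assume $h(v)>0$. Let $\beta$ be the angle at $v^+$ of the triangle $v^-vv^+$. It is smaller than the exterior angle $\alpha(v)$, so $h(v)=|vv^+|\sin\beta\le\alpha(v)\,|vv^+|$. ∎

## IV. An Upper Bound on the Number of Probings

**Theorem 2:** For every nonempty compact convex planar set $S$ of perimeter $L$ and every $\varepsilon>0$, the strategy stops after

$$
n\le\max\left\{4,\;3\sqrt{\frac{2\pi L}{\varepsilon}}\right\} \tag{3}
$$

probings. At that time all heights are at most $2\varepsilon$, and $R_n^c$ is a certified approximation to $S$.

*Proof:* Put $t=\sqrt{2\pi L/\varepsilon}$. Label stage $k\ge3$ by $m=2^{k-1}$, and let $N_m$ be the number of high vertices at its start.

We first check by induction that these vertices all have angle $2\pi/m$. This holds for the rectangle $R_4$, where $m=4$. If it holds at the start of a stage, then the only direction of that stage between the normals at a high vertex is their bisector. By Lemma 1(a), a vertex that is not high never becomes high. So the stage makes at most $N_m$ probings, and the only high vertices it leaves are newly created ones, whose angle is $\pi/m$.

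We now bound $N_m$ in two ways. The angles of the polygon sum to $2\pi$, so $N_m\le m$. Next, by Lemma 1(b), the side $vv^+$ following a high vertex is longer than $\varepsilon m/\pi$, and different vertices are followed by different sides. Each side of $R_4$ has length equal to a width of $S$, which is at most $L/2$. By Lemma 1(a), the perimeter of the polygon is therefore always at most $2L$, whence $N_m\,\varepsilon m/\pi\le2L$. Together,

$$
N_m\le\min\{m,\;t^2/m\}. \tag{4}
$$

In particular $N_m=0$ once $m>t^2$, so the strategy stops. If $t<2$, it stops with $n=4$. Otherwise let $M\ge4$ be the power of two with $t<M\le2t$. Using the first bound in (4) for $m<M$ and the second for $m\ge M$, we get

$$
n\le4+\sum_{m=4,8,\dots,M/2}m+\sum_{m=M,2M,\dots}\frac{t^2}{m}
=M+\frac{2t^2}{M}\le3t .
$$

The last inequality is equivalent to $(M-t)(M-2t)\le0$. At termination no vertex is high, and Theorem 1 applies. ∎

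**Corollary (Lindenbaum and Bruckstein [6, Theorem 4]):** Under the same assumptions, the strategy brings all heights down to $2\varepsilon$ or less, and yields a certified approximation, within the number $\mathrm{UB}$ of probings given in (1).

*Proof:* Since $\sqrt{y+1}\le1+y/2$, we have $W\le2+\pi L/(4\varepsilon)\le(L+2\pi\varepsilon)/\varepsilon$. The logarithm in (1) is therefore at least $\log_2 128=7$. Also $W\ge2$, and $3\sqrt{2\pi L/\varepsilon}=6\sqrt{\pi L/(2\varepsilon)}<6W$. Hence (3) gives $n<6W<\mathrm{UB}$. ∎

## V. Discussion

The proof uses only two properties of the unknown set: it touches every side of the current polygon, and its widths are at most $L/2$. This is why polygonal and smooth objects need no separate treatment. The coarse stages are cheap because they contain few directions, and the fine stages are cheap because there are few long sides.

For $\varepsilon\ll L$, the bound (3) has the same order as the lower bound $2\sqrt{L/(2\pi\varepsilon)}$ derived for a disc in [6, Section IV]. The logarithmic gap left open there thus came from the analysis and not from the strategy.

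Theorem 2 also corrects the remark after [6, Theorem 4] that regular polygons with about $\sqrt{L/\varepsilon}$ sides make (1) tight up to a constant. That remark charges each side for its entire chain of bisections, whereas the early bisections in these chains are shared by many sides. We have not tried to optimize the constant in (3), and the argument concerns only exact probings in the plane.
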